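# Cancelling a Fixed Delay: Which momentum exactly preserves minima selection under label noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Stale gradients change the set of minima that stochastic gradient descent (SGD) can converge to. Giladi et al. (2020) restore this set by shrinking the learning rate with the delay τ, and they propose shifted momentum to improve stability. However, the set often contains a continuum of minima, and the gradient noise chooses among them.

**Contributions:** For every fixed and known delay, we give an explicit correction of shifted momentum. At an unchanged learning rate, it has exactly the stability interval of undelayed SGD, and exactly its stationary variance at every curvature. In the limit of small label noise, it moves along a nondegenerate manifold of stable minima on the same path and at the same speed as SGD. Among linear time-invariant rules with scalar coefficients and order at most τ+2, the order of shifted momentum, only this one-parameter family preserves the selection. If the noise covariance is arbitrary, no such rule of any order is exact.

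## 1 Introduction

In asynchronous SGD (A-SGD), a gradient is applied $\tau$ updates after the parameters it was computed from were read. Giladi et al. (2020) studied the effect of this delay on minima selection. Without momentum, a minimum of sharpness $a$ is stable at learning rate $\eta$ when $\eta a<2\sin\frac{\pi}{4\tau+2}$. Scaling $\eta$ like $1/\tau$ therefore leaves the accessible minima unchanged.

Accessibility is only part of selection. Overparameterized models have manifolds of minima, and noise makes SGD drift along them (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). This drift depends on the size of the fluctuations at *every* Hessian eigenvalue. To preserve the accessible set, one threshold must be matched. To preserve the drift, a whole function of the curvature must be matched. This leads to our question:

<p align="center"><i>Can a momentum rule that sees only stale gradients select exactly the minima that SGD selects?</i></p>

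**Contributions**

We consider a fixed delay $\tau\ge1$ and linear time-invariant momentum rules with scalar coefficients.

- **An exact rule exists.** A corrected shifted momentum is stable exactly when $0<\eta a<2$, and has the noise gain of SGD on that whole interval. Its drift under small label noise is therefore that of SGD (Theorem 1, Corollary 1).
- **Its cost is additive.** On quadratics with condition number $\kappa$, one tuning has asymptotic decay time $O(\kappa+\tau^2)$. The $1/\tau$ scaling gives order $\tau\kappa$ (Theorem 2).
- **It is unique at its order.** No other rule of order at most $\tau+2$ preserves selection under label noise, at any learning rate (Theorem 3).
- **A restriction on the noise is needed.** No rule is exact for all noise covariances, although the drift of the corrected rule can be made arbitrarily close (Theorem 4).

To our knowledge, exact cancellation of a delay in this sense has not been considered before. All proofs are in the appendix.

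## 2 Theoretical Analysis

### 2.1 Preliminaries and Problem Setup

Let $g_t$ be the stochastic gradient at $x_t$, and let $v_t=x_t-x_{t-1}$. Buffers start empty: $v_t=0$ for $t\le0$, and $g_t=0$ for $t<0$.

**Definition 1 (Momentum rule).** A *rule with delay $\tau$* is an update

$$\sum_j D_j\,v_{t-j}=-\eta\sum_j A_j\,g_{t-j},\tag{1}$$

where the real polynomials $A(z)=\sum_jA_jz^j$ and $D(z)=\sum_jD_jz^j$ satisfy three conditions:

1. $z^{\tau+1}$ divides $A$.
2. $D(0)=1$, and $D$ has no zeros in $|z|\le1$.
3. $A(1)=D(1)$.

The first condition is the delay, the second says that the buffers forget, and the third normalizes $\eta$. The iterates depend only on $A/D$, so we take this fraction in lowest terms. Write

$$B=(1-z)D,\qquad T_\alpha=B+\alpha A.$$

The *order* of the rule is $\max(\deg A,\deg B)$. The following rules have order at most $\tau+2$.

| Rule | $A(z)/z^{\tau+1}$ | $D(z)$ |
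|---|---|---|
| A-SGD (SGD if $\tau=0$) | $1$ | $1$ |
| Standard momentum | $1-m$ | $1-mz$ |
| Shifted momentum | $1-m$ | $1-mz^{\tau+1}$ |
| Momentum with extrapolation | $(1-m)(1+\nu-\nu z)$ | $1-mz$ |

The last row is written for the points at which gradients are evaluated. It covers Nesterov momentum, each of the two compensation methods of Kosson et al. (2021), and DREAM (Gürbüzbalaban et al., 2026).

### 2.2 Stability and Selection

In a direction of curvature $a>0$, write $g_t=ax_t+\zeta_t$ and $\alpha=\eta a$. Taking generating functions in (1) gives

$$x_t=r_t(\alpha)x_0-\eta\sum_{k=1}^t h_k(\alpha)\zeta_{t-k},\qquad \sum_t r_tz^t=\frac{D}{T_\alpha},\qquad \sum_k h_kz^k=\frac{A}{T_\alpha}.\tag{2}$$

We call $\alpha>0$ *stable* if $T_\alpha$ has no zeros in $|z|\le1$. This is the criterion of Giladi et al., whose characteristic roots are the reciprocals of these zeros. For stable $\alpha,\alpha'$, define the *noise gains*

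$$V(\alpha,\alpha')=\sum_kh_k(\alpha)h_k(\alpha'),\qquad V(\alpha)=V(\alpha,\alpha).$$

For SGD, the stable set is $(0,2)$ and the gain is $V_0(\alpha,\alpha')=1/(1-(1-\alpha)(1-\alpha'))$.

**Assumption 1.** The loss $f:\mathbb R^d\to\mathbb R$ is smooth. The set $\mathcal M$ is a smooth embedded manifold of local minima, and at each $y\in\mathcal M$ the kernel of $H(y)=\nabla^2f(y)$ is the tangent space. The gradients are

$$g_t=\nabla f(x_t)+\epsilon\,G(x_t)\omega_t.$$

Here $G$ is smooth and its columns are normal to $\mathcal M$ on $\mathcal M$. The $\omega_t$ are i.i.d. with zero mean, identity covariance, and all moments bounded uniformly in $\epsilon$.

Let $\Sigma=GG^\top$, and let $P(y)$ be the orthogonal projection onto the tangent space. By *label noise* we mean that $\Sigma=H$ on $\mathcal M$. This is the covariance obtained by perturbing the labels of an interpolating least-squares model.

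A minimum is *accessible* if $\eta a$ is stable for every nonzero eigenvalue $a$ of its Hessian. At such a minimum, define the *drift*

$$\Phi=-\frac{\eta^3}{2}P\,\nabla^3f[\Gamma],\qquad \Gamma=\sum_kh_k(\eta H)\,\Sigma\,h_k(\eta H).\tag{3}$$

In an eigenbasis of $H$ on the normal space, $\Gamma_{ij}=V(\eta a_i,\eta a_j)\Sigma_{ij}$.

**Proposition 1.** Fix a rule and $\eta$, and let Assumption 1 hold. Suppose a solution of $\dot y=\Phi(y)$ stays among the accessible minima for times in $[0,S]$, and let $x_0=y(0)$. Then, as $\epsilon\to0$,

$$\max_{t\le S/\epsilon^2}|x_t-y(\epsilon^2t)|\to0\quad\text{in probability.}$$

**Relation to previous results:** The mechanism behind Proposition 1 is due to Blanc et al. (2020). Li et al. (2022) derived the limiting flow for small learning rates. Damian et al. (2021) treated finite learning rates and found the label-noise regularizer $-\log\det(I-\eta H/2)$. We adapt the argument to (1) and use it only as a tool.

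**Definition 2 (Preserving selection).** A rule with learning rate $\eta$ *preserves the selection* of SGD with learning rate $\eta_0$, for a class of noises, if two conditions hold in every instance of Assumption 1 with noise in that class:

1. The two methods have the same accessible minima.
2. At each of these minima, their drifts agree up to a positive factor.

### 2.3 Corrected Momentum

For $m\in(0,1)$, let

$$\beta=\frac{2(1-m)}{2m+\tau(1-m)}.\tag{4}$$

*Corrected momentum* is the update $x_{t+1}=x_t+v_{t+1}$ with

$$v_{t+1}=m\,v_{t-\tau}+(1-m)\beta\sum_{j=1}^{\tau}\Big(j-\frac\tau2\Big)v_{t+1-j}-\eta m\big[(1+\beta)g_{t-\tau}-g_{t-\tau-1}\big].\tag{5}$$

The first term is shifted momentum. The second couples the other stored velocities through a linear ramp, and the third extrapolates the stale gradient. The rule stores the $\tau+1$ velocities of shifted momentum and one extra gradient.

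**Theorem 1.** For every $\tau\ge1$ and $m\in(0,1)$, the update (5) is a rule with delay $\tau$ and order $\tau+2$. Its stable set is exactly $(0,2)$, and

$$V(\alpha)=\frac{1}{\alpha(2-\alpha)}=V_0(\alpha)\qquad\text{for all }0<\alpha<2.$$

**Corollary 1.** Run corrected momentum and undelayed SGD with the same $\eta$.

(a) *Selected minimum.* Under Assumption 1, they have the same accessible minima. If $\Sigma$ commutes with $H$ on $\mathcal M$, as it does for label noise, their drifts are equal.

(b) *Stationary loss.* Let $f=\frac12x^\top Hx$ with $0\prec\eta H\prec2I$, and add i.i.d. centered gradient noise of any covariance $\Sigma$. For both methods, $\mathbb Ef(x_t)\to\frac\eta2\operatorname{tr}((2I-\eta H)^{-1}\Sigma)$.

(c) *Mean-square stability.* Let $g_t=H_tx_t$, where the $H_t$ are i.i.d. symmetric matrices with mean $H\succ0$ and finite second moments. Suppose the $H_t$ have a common eigenbasis, or are minibatch Hessians of least squares with centered Gaussian features. Then $\sum_t\mathbb E|x_t|^2<\infty$ for all $x_0$ under one method if and only if it holds under the other.

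**Implications:** With this rule, the learning rate does not need to be rescaled. Part (a) gives the same slow trajectory, update for update. Waiting for fresh gradients, or training $\tau+1$ independent models, would follow that trajectory $\tau+1$ times more slowly. Part (c) shows that, in the two stated cases, the rule also preserves the second-moment stability studied by Wu et al. (2018).

Equal gains do not imply equal transients. The next result bounds how slowly the transients decay.

**Theorem 2.** Take $m=\tau/(\tau+2)$, so that $\beta=1/\tau$. For $0<\alpha\le1$, every zero of $T_\alpha$ satisfies

$$|z|^2>1+\min\Big\{\alpha,\ \frac1{5(\tau+1)^2}\Big\}.$$

Consider a strongly convex quadratic with condition number $\kappa$, exact gradients and $\eta=1/\lambda_{\max}(H)$. By Theorem 2, the error decays asymptotically with time constant $O(\kappa+\tau^2)$. This is the order of undelayed gradient descent once $\kappa\ge\tau^2$. The $\Omega(\tau\sqrt\kappa)$ lower bound of Arjevani et al. (2020) excludes a time constant $O(\kappa)$ when $\kappa\ll\tau^2$.

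**Relation to previous results:** Arjevani et al. (2020) and Stich and Karimireddy (2020) showed that delay does not affect the leading noise term of the convergence rate, for learning rates of order at most $1/\tau$. Theorem 1 is an identity, and it holds up to the undelayed threshold. Hakimi et al. (2019) and Kosson et al. (2021) use extrapolation to mitigate delay. Gürbüzbalaban et al. (2026) tune extrapolation to obtain acceleration, which is faster than Theorem 2 for large $\kappa$. These works do not address the selected minimum.

### 2.4 Uniqueness and Limits

**Theorem 3.** Let $\tau\ge1$. A rule with delay $\tau$ and order at most $\tau+2$ preserves the selection of SGD under label noise if and only if it is corrected momentum for some $m\in(0,1)$ and $\eta=\eta_0$.

**Implications:** Corrected momentum has $\deg A=\tau+2$ and $\deg D=\tau+1$, so it is none of the rules in the table. Hence no choice of learning rate, momentum or extrapolation makes any of those rules preserve selection.

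**Theorem 4.** Let $\tau\ge1$. No rule with delay $\tau$, of any order and with any learning rate, preserves the selection of SGD for all the noises allowed by Assumption 1. However, for corrected momentum and all $\alpha,\alpha'\in(0,2)$,

$$V(\alpha,\alpha')\to V_0(\alpha,\alpha')\qquad\text{as }m\to1.$$

Its drift therefore converges pointwise to that of SGD for each such noise.

## 3 An Example

Take $\tau=1$. Plain A-SGD is stable on $(0,1)$, where

$$V(\alpha)=\frac1{\alpha(1-\alpha)}\cdot\frac{1+\alpha}{2+\alpha}.$$

Halving the learning rate restores the accessible set. The second factor remains, and it gives sharp directions up to $4/3$ times their proper weight relative to flat ones.

Corrected momentum with $m=1/3$ is

$$v_{t+1}=\tfrac13(v_t+v_{t-1})-\tfrac\eta3\,(2g_{t-1}-g_{t-2}).$$

At $\alpha=1$, where plain A-SGD has just lost stability, $T_1=1-\frac43z+\frac23z^2$. The coefficients of $1/T_1$ have autocovariances $5$ and $4$ at lags $0$ and $1$. Thus $V(1)=(5\cdot5-4\cdot4)/9=1$, as for SGD.

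## 4 Discussion

**Motivation.** A method with the same stable minima as SGD can still move to a different one of them. We wanted to know whether this difference is an unavoidable cost of delay.

**Conclusions.** For a fixed delay and small label noise, it is avoidable. One family of rules removes it exactly at the original learning rate, and no other rule of that order or lower does so. For arbitrary noise covariances, the difference can be made small but cannot be removed by a rule of the form (1).

**Future Directions.** Our results concern quadratics and neighborhoods of minima. We prove no global convergence for other losses, and we report no network experiments. The small-noise limit is taken at fixed $\tau$, so it remains to determine how small the noise must be as $\tau$ grows. It is also open whether any exact identity survives random delays.

## References

- Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT, 2020.
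- K. J. Åström. *Introduction to Stochastic Control Theory.* Academic Press, 1970.
- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
- A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
- N. Giladi, M. Shpigel Nacson, E. Hoffer, D. Soudry. At stability's edge: How to adjust hyperparameters to preserve minima selection in asynchronous training of neural networks? ICLR, 2020.
- M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444, 2026.
- I. Hakimi, S. Barkai, M. Gabel, A. Schuster. Taming momentum in a distributed asynchronous environment. arXiv:1907.11612, 2019.
- A. Kosson, V. Chiley, A. Venigalla, J. Hestness, U. Köster. Pipelined backpropagation at scale: Training large models without batches. MLSys, 2021.
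- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- S. U. Stich, S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. JMLR, 2020.
- L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. NeurIPS, 2018.

# Appendix

Throughout, $n=\tau+1$, and $\langle\cdot\rangle$ is the average over the unit circle $z=e^{i\theta}$. By Parseval's identity, $V(\alpha)=\langle|A/T_\alpha|^2\rangle$. A real polynomial $R$ is *$k$-palindromic* if $z^kR(1/z)=R(z)$. In that case $z^{-k/2}R(z)$ is real on the circle.

## A Stability and gain of corrected momentum

Evaluating a variance through a polynomial identity is classical in stochastic control (see Åström, 1970). Here two palindromes supply the identity for all $\alpha$ at once.

**Lemma 1.** Let $(A,D)$ be a rule. Suppose that, for some $\alpha_0,\gamma>0$ and real $m\ne-1$:

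- $E=B-\gamma A$ is $(n+1)$-palindromic.
- $C=B+\alpha_0A$ equals $(1-mz)C_0$, where $C_0$ is $n$-palindromic.

Then $T_\alpha$ has no zero on the unit circle for any positive $\alpha\ne\alpha_0$. If such an $\alpha$ is stable, then

$$V(\alpha)=\frac{\alpha+\hat\gamma}{\alpha(\alpha+\gamma)(\alpha_0-\alpha)},\qquad\hat\gamma=(\alpha_0+\gamma)\frac{1-m}{1+m}.\tag{6}$$

*Proof.* On the circle, $E\bar C$ is a real multiple of

$$z^{1/2}-mz^{-1/2}=(1-m)\cos\tfrac\theta2+i(1+m)\sin\tfrac\theta2.$$

Write $T=T_\alpha$. We have

$$\operatorname{Im}(E\bar C)=(\alpha_0+\gamma)\operatorname{Im}(B\bar A),\qquad\operatorname{Im}(B\bar T)=\alpha\operatorname{Im}(B\bar A),\qquad(1+z)D=i\cot\tfrac\theta2\,B.$$

Therefore

$$\operatorname{Re}(E\bar C)=\frac{\hat\gamma}{\alpha}\cot\tfrac\theta2\,\operatorname{Im}(B\bar T)=-\frac{\hat\gamma}\alpha\operatorname{Re}\big((1+z)D\,\bar T\big).$$

Substituting $E=T-(\alpha+\gamma)A$ and $C=T+(\alpha_0-\alpha)A$ gives

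$$(\alpha+\gamma)(\alpha_0-\alpha)|A|^2=\operatorname{Re}(Y\bar T),\qquad Y=T+(\alpha_0-2\alpha-\gamma)A+\frac{\hat\gamma}\alpha(1+z)D.\tag{7}$$

By continuity, (7) also holds at $z=1$.

A zero of $T$ on the circle is, by (7), a zero of $A$, and hence of $B$. But $A$ and $B$ have no common zero on the circle. This proves the first claim.

For stable $\alpha$, divide (7) by $|T|^2$ and average. Since $Y/T$ is holomorphic on the closed disc, the right side becomes $Y(0)/T(0)=1+\hat\gamma/\alpha$. ∎

The proof uses only that $B=(1-z)D$, $A(0)=0$, $D(0)=1$, and that $A,B$ have no common zero on the circle. We may therefore apply the lemma to (5) before locating the zeros of $D$.

**Proof of Theorem 1.** The update (5) has

$$A=mz^n(1+\beta-z),\qquad D=1-mz^n+(1-m)\beta\sum_{j=1}^\tau\Big(\frac\tau2-j\Big)z^j.$$

Equation (4) says that $(1-m)(1-\tau\beta/2)=m\beta$. Hence $D(1)=m\beta=A(1)$, and

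$$B=1-(m+\beta)z-(1-m)\beta\sum_{j=2}^{\tau}z^j+(1-2m-m\beta)z^n+mz^{n+1}.$$

Set $\gamma=(1-m)/m$. Comparing coefficients gives

$$B-\gamma A=1-(m+\beta)(z+z^n)-(1-m)\beta\sum_{j=2}^\tau z^j+z^{n+1},$$

$$B+2A=(1-mz)C_0,\qquad C_0=1+z^n-\beta\sum_{j=1}^\tau z^j.\tag{8}$$

Also, $A$ has no zero on the circle. So Lemma 1 applies with $\alpha_0=2$ and $\hat\gamma=\gamma$, and (6) reduces to $1/(\alpha(2-\alpha))$.

*The stable set.* By the lemma, the number of zeros of $T_\alpha$ in the disc is constant as $(\alpha,m)$ ranges over $(0,2)\times(0,1)$. It is also constant over $(2,\infty)\times(0,1)$.

- Take $\alpha=1$ and $m\to1$. Then $\beta\to0$ and $T_1\to1-z$. So $T_1$ eventually has exactly one zero in $|z|<2$, which is simple, real and close to $1$. Since $T_1(0)>0$ and $T_1(1)>0$, this zero is larger than $1$. Thus all of $(0,2)$ is stable.
- As $\alpha\to\infty$, $T_\alpha/\alpha\to A$, which vanishes at $0$. Thus no $\alpha>2$ is stable.
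- At $\alpha=2$, the palindrome $C_0$ has a zero in the closed disc.

*The zeros of $D$.* Let $\alpha\downarrow0$. By Hurwitz's theorem, $B$ has no zeros in the open disc. If $B(z)=0$ at a point $z\ne1$ of the circle, then $E\bar C=-2\gamma|A|^2$ is real and nonzero there. This contradicts the first display in the proof of the lemma. Since $D(1)>0$, $D$ has no zeros in the closed disc.

*Lowest terms.* Put $q=1+\beta$. Then

$$(1-z)C_0=1-qz+z^n(q-z).\tag{9}$$

The only nonzero zero of $A$ is $q$, and $B(q)=(1-mq)(1+q)$. This is nonzero because $\beta<\gamma$. So $A/D$ is in lowest terms, and the order is $n+1$. ∎

**Proof of Corollary 1.** For (a), commutation gives $\Gamma=V(\eta H)\Sigma$ on the normal space, and Theorem 1 applies. For (b), equation (2) gives $\mathbb Ef(x_t)\to\frac{\eta^2}2\sum_ia_iV(\eta a_i)\Sigma_{ii}$ in an eigenbasis of $H$.

For (c), consider the map $X\mapsto\mathbb E[(H_t-H)X(H_t-H)]$ on symmetric matrices. In a suitable eigenbasis of $H$, the diagonal of its value is $N\operatorname{diag}(X)$ for a fixed nonnegative matrix $N$. This is immediate for a common eigenbasis. For Gaussian features, the map is a multiple of $HXH+\operatorname{tr}(HX)H$.

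The $\zeta_t=(H_t-H)x_t$ are martingale differences. By (2), the second moments $c_t(i)=\mathbb Ex_t(i)^2$ therefore satisfy

$$c_t(i)=r_t(\eta a_i)^2x_0(i)^2+\eta^2\sum_{k=1}^th_k(\eta a_i)^2\,(Nc_{t-k})(i).$$

If some $\eta a_i\ge2$, then $D/T_{\eta a_i}$ has a pole in the closed disc, and $\sum_tr_t^2=\infty$ for both methods. Otherwise, iterating and summing gives

$$\sum_tc_t=\sum_{j\ge0}\mathcal L^jb,\qquad\mathcal L=\eta^2\operatorname{diag}\big(V(\eta a_i)\big)N,\qquad b_i=x_0(i)^2\sum_tr_t(\eta a_i)^2.$$

This is finite for all $x_0$ exactly when $\mathcal L$ has spectral radius below $1$. By Theorem 1, $\mathcal L$ is the same matrix for both methods. ∎

## B The decay rate

**Proof of Theorem 2.** Theorem 1 excludes zeros in $|z|\le1$. Suppose $T_\alpha(z)=0$ with $|z|^2=1+s$ and $0<s\le\min\{\alpha,1/(5n^2)\}$. Put $u=1-z$ and $b=1-\alpha\in[0,1)$.

We have $T_\alpha=(1-mz)C_0-(2-\alpha)A$. Using (9) with $\beta=1/\tau$, the equation $(1-z)T_\alpha=0$ becomes

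$$(2+\tau u)(1-nu)=z^n(1+\tau u)(2-b\tau u).$$

Let $U=|u|^2>0$ and $K=(1+s)^n$, and note that $2\operatorname{Re}u=U-s$. Taking squared moduli gives

$$\big(4-2\tau s+\tau(\tau+2)U\big)(1+ns+n\tau U)-K(1-\tau s+n\tau U)\big(4+2b\tau s+b\tau(b\tau-2)U\big)=0.$$

Write the left side as $\Delta_0+\Delta_1U+\Delta_2U^2$. We show that it is positive.

Since $ns\le0.1$, we have $K\le1+1.1ns$. Together with $b\tau(b\tau-2)\le\tau^2$, this gives

$$\Delta_2\ge n\tau^2(\tau+2-K\tau)>0,$$

$$\Delta_1/\tau\ge2-4n\tau s-(K-1)(4n+2n\tau s+\tau)\ge2-9.5\,n^2s>0.$$

In the polynomial $(1+s)^n(1-\tau s)$, all coefficients of degree at least $2$ are nonpositive. Hence $K(1-\tau s)\le1+s-n\tau s^2/2$, and

$$\Delta_0\ge(4-2\tau s)(1+ns)-(1+s-n\tau s^2/2)(4+2b\tau s)\ge2\tau s(\alpha-s)\ge0.$$

This is a contradiction. ∎

## C Uniqueness

**Lemma 2.** Suppose a rule preserves the selection of SGD under label noise, and put $\alpha_0=2\eta/\eta_0$. Then its stable set is $(0,\alpha_0)$, and $V(\eta a)=cV_0(\eta_0a)$ there for some constant $c>0$. If it preserves selection for all noises, then also $V(\eta a,\eta a')=cV_0(\eta_0a,\eta_0a')$.

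*Proof.* On $\mathbb R\times\mathbb R^2$, take

$$f(s,u)=\tfrac12u^\top\big(\operatorname{diag}(a,a')+sK\big)u$$

with $K$ symmetric, and let $\mathcal M$ be a short segment of the $s$-axis around the origin. Equality of the accessible minima, for all $a=a'>0$, determines the stable set.

The drift at the origin is $-\frac{\eta^3}2\operatorname{tr}(K\Gamma)$. Its sign is the same for both methods and every $K$. So their matrices $\Gamma$ are positive multiples of each other. Taking $\Sigma=H$ shows that $V(\eta a)/V_0(\eta_0a)$ does not depend on $a$. Taking $\Sigma$ to be the all-ones matrix on the normal space gives the last claim. ∎

**Proof of Theorem 3.** Sufficiency is Corollary 1(a). For necessity, Lemma 2 shows that $V$ is a rational function whose only poles are $0$ and $\alpha_0$. We show that this forces the two palindromes of Lemma 1.

*Step 1: the poles of $V$.* Define

$$Q=\frac BA,\qquad\tilde Q(z)=Q(1/z),\qquad W=B(z)A(1/z)-A(z)B(1/z).$$

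At $0$, the function $Q$ has a pole of order at least $n\ge2$, while $\tilde Q$ has a pole of order at most $1$. Hence $W\not\equiv0$. It has at most $2n+2$ nonzero zeros, counted with multiplicity, and they are symmetric under inversion and conjugation. On the circle, $W=2i|A|^2\operatorname{Im}Q$.

For stable $\alpha$, we have

$$\frac1{(Q+\alpha)(\tilde Q+\alpha)}=F(z)+F(1/z),\qquad F=\frac{-1}{(Q-\tilde Q)(Q+\alpha)}=-\frac{A(z)^2A(1/z)}{W\,T_\alpha}.$$

The left side is holomorphic near the unit circle and has average $V(\alpha)$. The function $F(z)/z$ is regular at $0$. Averaging over a slightly smaller circle therefore gives

$$V(\alpha)=\sum_{|p|=1}R_p(\alpha)+2\sum_{0<|p|<1}R_p(\alpha),\qquad R_p=\operatorname{Res}_{z=p}\frac{F(z)}z,\tag{10}$$

where $p$ runs over the zeros of $W$.

Each $R_p$ is rational in $\alpha$. Its only possible finite pole is $-Q(p)$, and it has none if $A(p)=0$. At a simple zero on the circle with $A(p)\ne0$,

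$$R_p=\frac{-1}{2\,(\partial_\theta\operatorname{Im}Q)(p)\,\big(\alpha+Q(p)\big)}.\tag{11}$$

Since $Q(1)=0$ and $Q'(1)=-1$, we have $R_1=1/(2\alpha)$.

By stability, the curve $Q(e^{i\theta})$ avoids the interval $(-\alpha_0,0)$. It crosses the real axis either on the *right*, where $Q\ge0$, or on the *left*, where $Q\le-\alpha_0$. On the circle, $Q=0$ only at $z=1$.

Call a zero of $W$ *regular* if it is simple and is a crossing in the clockwise direction around this interval. By (11), all regular zeros on the same side give residues of the same sign. Their poles cannot cancel one another.

*Step 2: $A$ has no zero on the circle.* Otherwise $A$ is a multiple of $z^n(1+z)$. As $\theta$ runs over $(-\pi,\pi)$, the argument of $Q+\alpha=T_\alpha/A$ then goes from $(n+\frac12)\pi$ to $-(n+\frac12)\pi$. This gives $2n+1$ clockwise crossings. Together with $p=-1$ they exhaust the zeros of $W$, so all of them are regular. One of them has $Q>0$, and it gives $V$ a negative pole. This is a contradiction.

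*Step 3: at most one zero in the closed disc is irregular.* By the argument principle, the curve winds clockwise at least $n$ times around the interval. Give each zero $p$ of $W$ its multiplicity $\mu_p$ and a sign $\sigma_p$. The sign is $1$ for a clockwise crossing, $-1$ for a counterclockwise crossing, and $0$ otherwise. The signs sum to at least $n$ on each side, so

$$\sum_{p\ne0}(\mu_p-\sigma_p)\le2.$$

An irregular zero on the circle contributes at least $2$ to this sum. So does a zero inside the disc, together with its reciprocal. Thus the closed disc contains at most one irregular zero $p_*$. If it exists, it is real, and the signs sum to exactly $n$ on each side.

The zero at $1$ is regular, and $\operatorname{Im}Q$ is odd about $\theta=\pi$. This leaves three cases:

1. $0<|p_*|<1$.
2. $p_*=-1$ is simple and counterclockwise.
3. $p_*=-1$ is triple and clockwise.

*Step 4: the palindromes.* Since $n\ge2$, some clockwise crossing has $Q>0$. Either it is $p_*$, or its pole must be cancelled by $R_{p_*}$. So $p_*$ exists and $\gamma:=Q(p_*)\in(0,\infty)$.

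No other cancellation is available. Hence every regular right crossing other than $z=1$ has $Q=\gamma$, and every left crossing has $Q=-\alpha_0$.

We now count the zeros of $E=B-\gamma A$ in the three cases.

1. There are $n-1$ zeros on the circle, and also $p_*$ and $1/p_*$.
2. There are $n$ zeros at regular crossings, and also $-1$.
3. There are $n-2$ zeros at regular crossings. Near $-1$, write $Q(-e^u)=\gamma+q_2u^2+q_3u^3+\cdots$, where $q_3\ne0$. Then $R_{-1}$ contains the term $q_2/(2q_3(\alpha+\gamma)^2)$, and no other term of (10) has a double pole. So $q_2=0$, and $-1$ is a triple zero of $E$.

In each case $E$ has $n+1$ zeros. They are closed under inversion, and none equals $1$. So $E$ is $(n+1)$-palindromic.

Similarly, $C=B+\alpha_0A$ vanishes at the $n$ left crossings. Hence $C=(1-mz)C_0$ for some real $m$, where $C_0$ is $n$-palindromic and $C_0(0)=1$.

*Step 5: the coefficients.* Let $A^*=z^{n+1}A(1/z)$, which has degree at most $1$. Subtracting from $C-E=(\alpha_0+\gamma)A$ its reversal gives

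$$(1+m)(1-z)C_0=(\alpha_0+\gamma)(A-A^*).\tag{12}$$

The right side is nonzero, so $m\ne-1$ and (6) applies. Since $V$ has no pole at $-\gamma$, we get $\hat\gamma=\gamma$. Its residue at $0$ is $1/2$ by (10), so $\alpha_0=2$, that is, $\eta=\eta_0$. It follows that $m=1/(1+\gamma)\in(0,1)$.

Equation (12) now reads $m(1-z)C_0=A-A^*$. Setting $z=0$ gives $A_{n+1}=-m$, so $A=mz^n(1+\beta-z)$ for some $\beta$. Then $C_0$ is the polynomial in (8). Finally, $B(1)=0$ gives $(1-m)(2-\tau\beta)=2m\beta$, which is (4). Thus $A$ and $B=C-2A$ are those of corrected momentum. ∎

## D Arbitrary noise covariances

**Proof of Theorem 4.** Suppose a rule preserves selection for all noises. Put $r=\eta/\eta_0$ and $\varphi=rA/T_r$. By Lemma 2, $r$ is stable, so $\varphi$ is holomorphic on the closed disc. For $\alpha=r(1-s)$ with $s$ small,

$$\frac{rA}{T_\alpha}=\sum_{k\ge0}s^k\varphi^{k+1}.$$

Lemma 2 also gives $V(r(1-s),r(1-s'))=c/(1-ss')$. Comparing coefficients shows that $\langle|\varphi|^{2k}\rangle$ has the same value for every $k\ge1$. Hence

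$$\big\langle|\varphi|^2(1-|\varphi|^2)^2\big\rangle=0,$$

and so $|\varphi|=1$ on the circle.

The function $\varphi$ has at least $n$ zeros in the disc. It therefore winds around the circle at least $n$ times, and takes the value $1$ at $n\ge2$ distinct points of the circle. But $\varphi=1$ means $B=0$, which on the circle happens only at $z=1$. This is a contradiction.

For corrected momentum, as $m\to1$,

$$\frac A{T_\alpha}\to\frac{z^n}{1-(1-\alpha)z^n}$$

coefficientwise. By Theorem 1, both sides have the same $\ell^2$ norm for every $m$, so the convergence holds in $\ell^2$. The inner product of the limits for $\alpha$ and $\alpha'$ is $V_0(\alpha,\alpha')$. ∎

## E The drift along the minima

**Proof of Proposition 1.** Choose a compact neighborhood $\mathcal K\subset\mathcal M$ of the trajectory, consisting of accessible minima. Let $\pi$ be the normal projection onto $\mathcal M$ from a tubular neighborhood. Following the virtual iterate technique (Stich and Karimireddy, 2020), set

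$$\tilde x_t=x_0-\eta\sum_{s<t}g_s,\qquad y_t=\pi(\tilde x_t).$$

By (1),

$$x_t-\tilde x_t=\eta\sum_{k\ge1}c_kg_{t-k},\qquad\sum_kc_kz^k=\frac{z-A/D}{1-z}.\tag{13}$$

On $\mathcal K$, the nonzero eigenvalues of $\eta H$ lie in a compact set of stable values. By Cauchy's estimates, there is $\rho<1$ such that $c_k$, $r_k$, $h_k$ and the Lipschitz constant of $h_k$ on this set are all $O(\rho^k)$.

Let $M_k(y)=-\eta h_k(\eta H(y))G(y)$. Since $G$ is normal, we may replace $h_k(0)$ by $0$ here. Functions of symmetric matrices keep their Lipschitz constant in the Frobenius norm. So $M_k$ and its Lipschitz constant on $\mathcal K$ are $O(\rho^k)$. Define

$$Z_t(y)=\sum_{k=1}^tM_k(y)\omega_{t-k},\qquad\Psi_t(y)=\tfrac12P\,\nabla^3f[Z_tZ_t^\top]+P\,\nabla G[Z_t]\,\omega_t.$$

By the moment bounds, with probability tending to $1$ we have $|\omega_t|\le\epsilon^{-1/8}$ for all $t\le S/\epsilon^2$. Stop the process when this bound fails or when $y_t$ leaves $\mathcal K$.

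*One step.* Put $\lambda=\epsilon^{3/4}$. Assume inductively that $|x_s-y_s|+|y_{s+1}-y_s|\le\lambda$ for all $s<t$. Evaluate $H$, $G$ and $P$ at $y=y_t$. Then $|x_{t-k}-y|\le k\lambda$, so

$$g_{t-k}=H(x_{t-k}-y)+\epsilon G\omega_{t-k}+O(k^2\lambda^2).$$

We apply (2) in the normal directions. The initial term is $O(\rho^tt^2\lambda^2)$, because $x_0\in\mathcal M$ gives $(I-P)(x_0-y)=O(|x_0-y|^2)$. In the tangent directions we apply (13), using $P(\tilde x_t-y)=0$, $PH=0$ and $PG=0$. The result is

$$x_t-y=\epsilon Z_t(y)+O(\lambda^2),\qquad\tilde x_t-y=O(\lambda).$$

Taylor expansion now gives $g_t=O(\lambda)$ and $Pg_t=\epsilon^2\Psi_t(y)+O(\lambda^3)=O(\lambda^2)$. For a normal vector $\nu=O(\lambda)$, we have $\pi(y+\nu)=y$ and $\nabla\pi(y+\nu)=P+O(\lambda)$. Therefore

$$y_{t+1}=y_t-\eta\epsilon^2\Psi_t(y_t)+O(\epsilon^{9/4}).\tag{14}$$

Both $|x_t-y_t|$ and $|y_{t+1}-y_t|$ are $O(\epsilon^{7/8})$. This closes the induction for small $\epsilon$.

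*Averaging.* Let $J=\lceil\log^2\epsilon\rceil$. The first $J$ steps contribute $o(1)$ to the sum of (14). For $t\ge J$, truncate the sum in $Z_t$ at $k=J$, and evaluate $\Psi_t$ at $y_{t-J}$. This changes $\Psi_t(y_t)$ by $O(\epsilon^{-1/4}(J\lambda+\rho^J))=o(1)$.

Conditionally on the noise before time $t-J$, the modified term has bounded variance and mean $-\Phi(y_{t-J})/\eta+O(\rho^J)$. Center these terms, and set them to zero if the process has stopped by time $t-J$. They are then martingale differences along each residue class modulo $J+1$. By Doob's inequality, their largest partial sum is $O(\sqrt J/\epsilon)$ in $L^2$.

Summing (14) therefore gives

$$y_t=y_0+\epsilon^2\sum_{s<t}\Phi(y_s)+o(1)$$

in probability, uniformly up to the stopping time. The drift $\Phi$ is Lipschitz on $\mathcal K$. By Gronwall's inequality, $y_t$ tracks $y(\epsilon^2t)$, and so it stays in $\mathcal K$ with probability tending to $1$. Since $|x_t-y_t|\le\lambda$, the proposition follows. ∎
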